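\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Omegan}{\Omega^{(n)}}
\newcommand{\Qn}{Q^{(n)}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\res}{\mathord{\downarrow}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\mean}{\mathit{mean}}
\newcommand{\pack}{\mathit{pack}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\gif}{\ \mathtt{if}\ }

\begin{document}

\title{Averages, Latent Relations, and Population Size:\\
Projectivity for Relational Bayesian Networks}
\author{Claude}
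\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relational Bayesian network (RBN) without combination functions is projective: its marginal probabilities are the same in domains of every size. We prove the converse when all relations are observed. A projective RBN with arbitrary combination functions is equivalent to an RBN with none, and this conclusion follows from the network's structure at one small domain size. With latent relations the converse fails. We characterize the models that can then be represented, and find that they include every projective model of undirected graphs. The average combining rule alone yields exact representations of the P\'olya urn and the infinite relational model, neither of which is a finite mixture of block models.
\end{abstract}

\section{Introduction}

A statistical relational model specifies one distribution for each population size. It is \emph{projective} if these distributions are marginals of one another. A query about a few individuals can then be answered without knowing how many others exist. \citet{js18} identified projective fragments of three modeling languages. For relational Bayesian networks, their result is that a network without combination functions is projective. They asked whether projectivity can also be secured through the choice of combining rules, and in particular when the rule \emph{average} gives projective models.

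This paper replaces their sufficient condition by exact characterizations. The answer depends on whether the network has latent relations. (1) If all relations are observed, an RBN is projective if and only if its combination functions can be eliminated. Nothing is assumed about these functions. (2) If latent relations are allowed, a model is representable if and only if, at each size $n$, some permutation-invariant world has probability at least $2^{-\mathrm{poly}(n)}$. (3) For a class of projective models with continuous latent variables, the average is as expressive as all combination functions together. Here the average is taken over the instances of a rule whose condition holds.

Sections~\ref{sec:background} and~\ref{sec:projectivity} set up the framework. The three results are proved in Sections~\ref{sec:fragment}, \ref{sec:latent} and~\ref{sec:average}.

\paragraph{Related Work.}
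\citet{sr13} study projectivity for exponential families, and \citet{ms22} for two-variable Markov logic. \citet{js20} describe all projective relational models by exchangeable arrays. That description does not say which of them an RBN can express.

The closest results are due to Weitk\"amper. A projective family that a probabilistic logic program represents, with or without latent relations, is represented by a determinate program, and the P\'olya urn is not among these families \citep{w21}. Networks built from continuous functions of relative frequencies are asymptotically quantifier-free, provided the functions satisfy a non-degeneracy condition \citep{w22a}. For related limit theorems see \citet{j98} and \citet{kw21,kw22}. Result (1) needs no continuity and no limit theorem, and result (3) shows that this kind of collapse fails for the average rule with latent relations. \citet{w22b} treats independent facts followed by an arbitrary deterministic map, and shows that such a model is projective on all of its relations exactly when the map commutes with restriction. Result (1) extends this to any number of random stages with arbitrary conditional probabilities. He also observes that symmetric worlds always have positive probability in his models. The necessity half of (2) is a quantitative form of that observation.

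Lemma~\ref{lem:forcing} adapts the Cauchy--Schwarz argument for quasirandom hypergraphs \citep{cg90,g07}; see \citet{ls08} for block models of graphs. Section~\ref{sec:average} uses random strings indexed by a small ordered set \citep[cf.][]{eg11}, the union-sampling idea of \citet{klm89}, and the viewpoint of Bernoulli factories \citep{ko94}. Constant-depth circuits can sample permutations up to a small error \citep{mv91,h91}. In our setting the domain has no order to begin with, and no error is allowed.

\section{Background}
\label{sec:background}

We use the notation of \citet{js18}. A signature $S$ is a finite set of relations, possibly nullary, with maximal arity $a\geq1$. For $n\geq 1$, $\Omegan$ is the set of worlds over $[n]=\{0,\ldots,n-1\}$. A world $\omega$ gives each ground atom $\alpha$ a value $\omega(\alpha)\in\{0,1\}$. We write $\omega\res A$ for its restriction to $A\subseteq[n]$, and $\supp\alpha$ for the set of elements occurring in $\alpha$. A \emph{random relational structure model} (RRSM) is a family $Q=(\Qn)_{n\geq1}$ of distributions on the sets $\Omegan$. All RRSMs in this paper are \emph{exchangeable}, that is, invariant under permutations of the domain.

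Two atoms belong to the same \emph{layer} if they have the same relation and the same pattern of equalities among their arguments. A binary relation, for instance, has one layer for loops and one for the other pairs. A world is \emph{invariant} if it is constant on each layer, or equivalently, fixed by all permutations.

\subsection{Relational Bayesian Networks}

A \emph{combination function} is any map from finite multisets over $[0,1]$ to $[0,1]$. \emph{Probability formulas} are built from constants in $[0,1]$, atoms and equalities, by means of convex combinations $F_1F_2+(1-F_1)F_3$ and combination terms
\[
 \mathit{comb}\{F_1\gif G_1,\ldots,F_l\gif G_l\mid \mathbf Y\}.
\]
The \emph{guards} $G_i$ are Boolean combinations of atoms and equalities. The term applies $\mathit{comb}$ to the multiset of values of the $F_i$, over all $i$ and all substitutions for $\mathbf Y$ that satisfy $G_i$. The tuple $\mathbf Y$ may be empty. A term is \emph{unguarded} if it has no guards. The function $\mean$ is the arithmetic mean, with value $0$ on the empty multiset.

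The original definition of RBNs \citep{j97} has only equality guards. Guards on sampled relations correspond to combining rules as in Bayesian logic programs \citep{kdr01}, and express such things as an average over one's friends. The characterizations in Corollary~\ref{cor:fragment} and Theorem~\ref{thm:latent} hold under both conventions. Section~\ref{sec:average} uses guards on sampled relations.

An RBN assigns a probability formula to each relation, and so a function $F_\alpha(\omega)$ to each ground atom. We require an ordering $L_1,\ldots,L_s$ of the layers in which $F_\alpha$ depends only on layers before that of $\alpha$. This is the usual acyclicity condition: the ground dependency graph is permutation invariant, so a cycle of layers would lift to a cycle of atoms. The RBN defines
\begin{equation}
\label{eq:rbn}
 \Qn(\omega)=\prod_{\alpha:\,\omega(\alpha)=1}F_\alpha(\omega)
 \prod_{\alpha:\,\omega(\alpha)=0}\bigl(1-F_\alpha(\omega)\bigr).
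\end{equation}

\begin{definition}
An exchangeable distribution on $\Omegan$ is \emph{layered}, with respect to an ordering of the layers, if the atoms of each layer are independent given all earlier layers.
\end{definition}

Every distribution of the form (\ref{eq:rbn}) is layered.

\section{Projectivity}
\label{sec:projectivity}

\begin{definition}
An RRSM $Q$ is \emph{projective} if for all $m<n$ the marginal of $\Qn$ on $[m]$ is $Q^{(m)}$. An RBN over $S'\supseteq S$ \emph{represents} an RRSM $Q$ over $S$ if, for every $n$, summing out the \emph{latent} relations $S'\setminus S$ gives $\Qn$.
\end{definition}

By Kolmogorov's extension theorem, a projective RRSM consists of the marginals of an exchangeable random world over $\mathbb N$.

\begin{definition}
Fix an ordering of the layers. A \emph{local rule} $p$ assigns to each atom $\alpha$ a function $p_\alpha(\omega)\in[0,1]$ of those atoms in earlier layers whose support is contained in $\supp\alpha$. The assignment must commute with renaming of elements and be independent of $n$. We write $P_p$ for the RRSM given by (\ref{eq:rbn}) with $p_\alpha$ in place of $F_\alpha$.
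\end{definition}

An RBN without combination functions gives a local rule. Conversely, a local rule is a finite table, and can be written as a nested case distinction on equalities and atoms. The result of \citet{js18} thus says that every $P_p$ is projective.

\begin{example}
\label{ex:polya}
In the \emph{P\'olya urn}, $v$ is drawn uniformly from $[0,1]$, and each element is then red independently with probability $v$. This model is projective. In an RBN without combination functions, the unary atoms of different elements are i.i.d.\ given the finitely many nullary atoms. Since the mixing measure in de Finetti's theorem is unique, no such RBN represents the urn, whatever its latent relations.
\end{example}

Among projective models, $P_p$ is determined by a small marginal.

\begin{lemma}
\label{lem:forcing}
Let $Q$ be projective, and let $p$ be a local rule for the layers $L_1,\ldots,L_j$. If $Q$ and $P_p$ agree on these layers at size $2a$, then they agree on them at all sizes.
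\end{lemma}

\begin{proof}
Discard the later layers. For a finite set $T$ of atoms put $\chi_T(\omega)=\prod_{\alpha\in T}(\omega(\alpha)-p_\alpha(\omega))$. List the atoms over $[n]$ layer by layer. If $\alpha$ is the last one, every real function of the world can be written as $f_0+(\omega(\alpha)-p_\alpha)f_1$, where $f_0,f_1$ depend only on earlier atoms. By induction, the $\chi_T$ span all functions. Under $P_p$ we have $\Ex\chi_T=0$ for $T\neq\emptyset$, as one sees by conditioning on everything before the last atom of $T$. It therefore suffices to show the same under $Q$, viewed as a random world over $\mathbb N$. By hypothesis this holds whenever $T$ mentions at most $2a$ elements.

Let $T\neq\emptyset$, and let $e=\{e_1,\ldots,e_k\}$ be a largest support of an atom in $T$. We may assume $k\geq1$. Every other support misses some $e_i$. Hence $\chi_T=WV_1\cdots V_k$, where $W$ collects the factors with support $e$, and $V_i$ is a product of factors that do not mention $e_i$. Take disjoint sets $B_1,\ldots,B_k$ of $M$ new elements each. For $b\in B_1\times\cdots\times B_k$, obtain $W(b)$ and $V_i(b)$ by renaming $e_1,\ldots,e_k$ to $b_1,\ldots,b_k$. Then $|V_i(b)|\leq1$, and $V_i(b)$ does not depend on $b_i$. Applying the Cauchy--Schwarz inequality once for each coordinate gives, in every world,
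\[
 \Bigl|\avg_b W(b)\prod_i V_i(b)\Bigr|^{2^k}
 \leq \avg_{b^0,b^1}\ \prod_{\sigma\in\{0,1\}^k}W(b_1^{\sigma_1},\ldots,b_k^{\sigma_k}).
\]
By exchangeability and Jensen's inequality, the left side has expectation at least $|\Ex\chi_T|^{2^k}$. If $b_i^0\neq b_i^1$ for all $i$, the product on the right is $\chi_{T'}$ for a nonempty $T'$ on $2k\leq2a$ elements, so its expectation is $0$. The remaining terms are bounded by $1$ and make up a fraction at most $k/M$. Letting $M\to\infty$ gives $\Ex\chi_T=0$.
\end{proof}

\section{The Projective Fragment of RBNs}
\label{sec:fragment}

In this section there are no latent relations.

\begin{theorem}
\label{thm:observed}
Let $Q$ be projective. If $\Qn$ is layered for a single $n\geq2a$, then $Q=P_p$ for a local rule $p$ with the same ordering of the layers.
\end{theorem}

\begin{proof}
Let $\omega$ be the random world over $\mathbb N$, and $\omega_{<j}$ its part in the layers before $L_j$. For $\alpha\in L_j$ define
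\[
 p_\alpha=\Pr\bigl(\omega(\alpha)=1\bigm| \omega_{<j}\res\supp\alpha\bigr),
\]
with value $0$ on conditions of probability $0$. By exchangeability this is a local rule. Assume inductively that $\omega_{<j}$ follows $P_p$ at all sizes.

Let $\alpha\in L_j$ have support $A\subseteq[n]$, and let $G$ be any function of $\omega_{<j}\res[n]$. Form copies $G_1,G_2,\ldots$ of $G$ by keeping $A$ fixed and moving $[n]\setminus A$ to pairwise disjoint sets outside $A$. By the induction hypothesis and the product form of $P_p$, these copies are i.i.d.\ given $\omega_{<j}\res A$, with mean $\bar G=\Ex[G\mid\omega_{<j}\res A]$. Exchangeability and the law of large numbers give
\[
 \Ex[\omega(\alpha)G]
 =\lim_{M\to\infty}\Ex\Bigl[\omega(\alpha)\frac1M\sum_{i=1}^MG_i\Bigr]
 =\Ex[\omega(\alpha)\bar G]=\Ex[p_\alpha\bar G]=\Ex[p_\alpha G].
\]
Thus $p_\alpha$ is also the probability of $\alpha$ given all of $\omega_{<j}\res[n]$. Since $\Qn$ is layered, its first $j$ layers follow $P_p$. By restriction this holds at size $2a$, and by Lemma~\ref{lem:forcing} at all sizes.
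\end{proof}

\begin{corollary}
\label{cor:fragment}
For an RBN with arbitrary combination functions, the following are equivalent:
\begin{description}
\item[(i)] it defines a projective RRSM;
\item[(ii)] an RBN over the same signature without combination functions defines the same RRSM;
\item[(iii)] there is a local rule $p$ with $F_\alpha(\omega)=p_\alpha(\omega)$ for all atoms $\alpha$ and all worlds $\omega$ of positive probability.
\end{description}
\end{corollary}

\begin{proof}
Under (i), the theorem gives $Q=P_p$. Both $F_\alpha$ and $p_\alpha$ are then the probability of $\alpha$ given the earlier layers, which is (iii). Under (iii), $\Qn$ and $P_p^{(n)}$ agree on the support of $\Qn$. They are therefore equal, which gives (ii). That (ii) implies (i) is the result of \citet{js18}.
\end{proof}

\begin{example}
For $a=2$ the bound $n\geq 4$ in Theorem~\ref{thm:observed} cannot be lowered. Let $S$ consist of $\edge$ and a nullary $b$. Draw $b$, all loops, and auxiliary bits $c_i$ as independent fair bits. Independently for each pair $i\neq j$, draw the two edges uniformly subject to
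\[
 \edge(i,j)+\edge(j,i)\equiv b+c_i+c_j\pmod 2.
\]
This model is projective. At size $3$ the edges are independent fair bits, and $b$ is the parity of the number of non-loop edges, so $Q^{(3)}$ is layered. But the three pairs are dependent given $b$ and the loops, which no local rule allows.
\end{example}

For unguarded averages, condition (iii) is a finite test.

\begin{proposition}
\label{prop:test}
Suppose that all combination terms of an RBN are unguarded means, and that each formula has at most $v\geq1$ bound variables once these are renamed apart. Then the RBN is projective if and only if (iii) holds for the worlds of size at most $a+v$.
\end{proposition}

\begin{proof}
Necessity follows from the corollary. For sufficiency, note first that $\Qn=P_p^{(n)}$ for $n\leq a+v$. A convex combination is affine in each of its three arguments, and these have disjoint bound variables. All means can therefore be moved to the front:
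\[
 F_\alpha(\omega)=n^{-v}\sum_{\mathbf y\in[n]^v}G(\mathbf y).
\]
Here $G(\mathbf y)$ is independent of $n$, and depends only on the part of $\omega$ on $A=\supp\alpha$ and $\mathbf y$. Fix $\omega$ of any size with $P_p^{(n)}(\omega)>0$. For $U\subseteq[n]\setminus A$, let $H(U)$ be the sum of $G(\mathbf y)-p_\alpha(\omega)$ over those $\mathbf y$ whose set of entries outside $A$ is $U$. For nonempty $B$ with $A\subseteq B\subseteq[n]$,
\[
 \sum_{U\subseteq B\setminus A}H(U)=|B|^v\bigl(F_\alpha(\omega\res B)-p_\alpha(\omega)\bigr).
\]
If $|B|\leq a+v$, the right side is $0$, because $\omega\res B$ has positive probability. If $A=B=\emptyset$, the left side is trivially $0$. Induction on $|U|$ gives $H(U)=0$ for $|U|\leq v$, and for larger $U$ the sum defining $H(U)$ is empty. Taking $B=[n]$ shows that $F_\alpha=p_\alpha$ on the support of $P_p^{(n)}$. Hence $Q=P_p$.
\end{proof}

\subsection{Discussion}

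Theorem~\ref{thm:observed} uses the network at only one size. It therefore also rules out obtaining new projective models by letting the parameters, or even the structure, of a fully observed RBN vary with $n$.

By Proposition~\ref{prop:test}, projectivity is decidable for unguarded means and rational constants. It is undecidable with noisy-or or guarded means, each of which expresses existential quantification. To see this, let $\edge(X,Y)\leftarrow 1/2$, and let a nullary $b$ be true exactly when $n\geq2$ and a first-order sentence $\varphi$ about $\edge$ holds. This RBN is projective if and only if $\varphi$ has no finite model of size at least $2$. That is undecidable by Trakhtenbrot's theorem.

\section{Projectivity and Latent Relations}
\label{sec:latent}

A network that is not projective may still represent a projective model. The next theorem says exactly which models can be represented.

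\begin{theorem}
\label{thm:latent}
An RRSM $Q$ is represented by some RBN if and only if there are a constant $b$ and invariant worlds $\omega_n^\circ\in\Omegan$ with
\begin{equation}
\label{eq:mass}
 \Qn(\omega_n^\circ)\geq 2^{-n^b}\qquad(n\geq2).
\end{equation}
In that case unguarded combination terms suffice.
\end{theorem}

\begin{proof}
Given an RBN, build an invariant world layer by layer. If the earlier layers are constant, all atoms of the next layer have the same probability. Give them all the more likely value. Every factor in (\ref{eq:rbn}) is then at least $1/2$, and there are polynomially many factors. This proves (\ref{eq:mass}).

Conversely, assume (\ref{eq:mass}) for an integer $b\geq1$. Introduce a latent relation $K(X,\mathbf Z,\mathbf W)\leftarrow1/2$ with $|\mathbf Z|=b+1$ and $|\mathbf W|=2b+4$. The \emph{name} of an element $x$ is the multiset of the $N=n^{b+1}$ numbers $|\{\mathbf w:K(x,\mathbf z,\mathbf w)\}|$. These numbers are independent binomials, and each takes any given value with probability at most $n^{-(b+2)}$. Two elements thus have the same name with probability at most $N!\,n^{-(b+2)N}\leq n^{-N}$. The probability $\varepsilon_n$ that the names are not all distinct satisfies $\varepsilon_1=0$, and $\varepsilon_n\leq n^{2-N}\leq2^{-n^b}$ for $n\geq2$. With $\delta_\omega$ denoting a point mass and $\omega_1^\circ$ arbitrary,
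\[
 \tilde Q^{(n)}=(\Qn-\varepsilon_n\delta_{\omega_n^\circ})/(1-\varepsilon_n)
\]
is therefore an exchangeable distribution. Our network outputs $\omega_n^\circ$ if two names coincide, and otherwise samples from $\tilde Q^{(n)}$.

We use the alias method \citep{w77}: for every distribution on a finite set there are functions $t$ and $f$ such that one obtains a sample by drawing $\omega'$ uniformly, keeping it with probability $t(\omega')$, and otherwise replacing it by $f(\omega')$. Choose such $t_n,f_n$ for $\tilde Q^{(n)}$. Fix a linear order on all possible names, so that distinct names rank the domain. Add a latent copy $r'\leftarrow1/2$ of each $r\in S$. Read in ranks, these copies form a uniform world $\omega'$, independent of the names. Add a latent nullary atom with probability $t_n(\omega')$. According to its value, output $\omega'$ or $f_n(\omega')$, translated from ranks back to elements. Since $\tilde Q^{(n)}$ is exchangeable, the translation does not change the distribution.

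It remains to write these steps as probability formulas. If $F_1,\ldots,F_m$ are formulas, so is $g(F_1,\ldots,F_m)$ for any $g:[0,1]^m\to[0,1]$. Indeed, convex combinations move the $F_i$ injectively into disjoint intervals, where a combination function can tell them apart. In particular, we have an injective tuple code $\langle F_1,\ldots,F_m\rangle$. By cardinality there is also an injective combination function $\pack$. The formula
\[
 \kappa(X)=\pack\{\mean\{K(X,\mathbf Z,\mathbf W)\mid\mathbf W\}\mid\mathbf Z\}
\]
encodes the name of $X$. The value of $\pack\{\kappa(Y)\mid Y\}$ determines $n$ and all names. If these are distinct, the values of
\[
 \pack\{\langle\kappa(Y_1),\ldots,\kappa(Y_k),r'(Y_1,\ldots,Y_k)\rangle\mid Y_1,\ldots,Y_k\}\qquad(r\in S)
\]
then determine $\omega'$. Every probability required above is a function of these values, the latent nullary atom, and the names of the atom's own arguments. It is therefore a probability formula.
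\end{proof}

\begin{corollary}
\label{cor:graphs}
Let $Q$ be a projective RRSM with $a\leq2$ whose binary relations are symmetric with probability $1$. Then an RBN represents $Q$. In particular, this holds for every graphon model and every mixture of graphon models.
\end{corollary}

\begin{proof}
By the exponential bound on multicolor Ramsey numbers, there is an integer $c$ such that every such world of size $2^{cn}$ has an invariant subworld of size $n$. By projectivity and a union bound, the invariant worlds have total $\Qn$-probability at least $1/\binom{2^{cn}}{n}\geq2^{-cn^2}$. There are at most $2^s$ of them, where $s$ is the number of layers. So (\ref{eq:mass}) holds.
\end{proof}

\begin{example}
\label{ex:order}
The uniformly random linear order is projective. It is never invariant for $n\geq2$, so no RBN represents it.

Positive probability of an invariant world is not enough either. Give the elements i.i.d.\ hidden colors in $\{0,1,\ldots\}$ with $\Pr(\text{color}\geq t)=2^{1-2^t}$. Join any two elements of the same color by one edge of random direction, and add no other edges. The world is invariant exactly when all colors differ. This has positive probability, but at most $n2^{1-2^{n-1}}$, so (\ref{eq:mass}) fails.
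\end{example}

\section{Projectivity and Averages}
\label{sec:average}

The combination functions in Theorem~\ref{thm:latent} are tailored to $Q$ and need not be computable. We now show that for a natural class of projective models the average does the same work.

\begin{definition}
A \emph{comparison model} has finitely many real-valued attributes $u,v,\ldots$, each with an arity $\geq 0$. Their ground instances are i.i.d.\ uniform on $[0,1]$. The relations are given by an RBN without combination functions, whose formulas may also contain tests $u(\mathbf X)<v(\mathbf Y)$ on the variables of the atom being defined. The attributes, and possibly some relations, are latent.
\end{definition}

Comparison models are projective, because sampling the world on $[m]$ involves only atoms and attributes over $[m]$. They are special cases of the array models of \citet{js20}, and they include all RBNs without combination functions.

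\begin{theorem}
\label{thm:average}
For a comparison model $Q$, the following are equivalent:
\begin{description}
\item[(i)] $Q$ is represented by an RBN whose only combination function is $\mean$;
\item[(ii)] $Q$ is represented by some RBN;
\item[(iii)] every $\Qn$ gives positive probability to an invariant world.
\end{description}
\end{theorem}

Sampling a comparison model requires only a uniformly random order on the ground attributes. By Example~\ref{ex:order}, an RBN that tries to produce such an order must sometimes fail, and we have to cancel the resulting error exactly. We build two order generators. The first succeeds with a prescribed probability. The second fails very rarely, and its failure probability can be reproduced, greatly magnified, once an order is available. The first generator then repairs the error of the second.

\subsection{Procedures and Coins}

A \emph{procedure} is a finite list of new latent relations whose formulas use only $\mean$. It may \emph{abort} by setting a flag. An \emph{index set} is a finite disjoint union of powers $[n]^d$, $d\geq0$, whose shape does not depend on $n$. A \emph{definable set} is a subset of an index set that is first-order definable, possibly with parameters, from the relations sampled so far.

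Procedures can evaluate first-order formulas, since $\mean\{1\gif G\mid Y\}$ is the truth value of $\exists Y\,G$. For definable sets $A\subseteq B\neq\emptyset$, they can use $|A|/|B|$ as a probability: multiply both sets by $[n]$, pad their components to a common arity by repeating a coordinate, and take a guarded mean. By adding arguments to its relations, a procedure can be run independently for all members of a definable set. A linear order on $[n]$ orders every index set lexicographically.

\begin{definition}
A \emph{coin} is a quantity $x\in[0,1]$, depending on $n$, the relations sampled so far, and parameters, such that some procedure returns \emph{true} with conditional probability exactly $x$. We write $x\sqsubseteq y$ if $x$ equals $y$ times a coin.
\end{definition}

Constants in $[0,1]$ and the ratios $|A|/|B|$ are coins. Coins are closed under $x\mapsto1-x$, under definable case distinctions, and under products over definable sets. They are also closed under taking the expectation over the outcome of a procedure, with abortion counted as $0$. Put $\beta_j=(j/(j+1))^j$.

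\begin{lemma}
\label{lem:coins}
Let $C$ be a definable set of size $j$, and $x$ a coin. Then $jx(1-x)^j$, $j2^{-j}$ and $j!\,2^{-j^2}$ are coins. If $C$ is nonempty and definably ordered, then $1/(4\beta_j)$ is a coin, and a procedure can draw a uniform element of $C$.
\end{lemma}

\begin{proof}
The first quantity is the probability that exactly one of $j$ flips of $x$ succeeds and one further flip fails. The second is the probability that exactly one of $j$ fair bits is $1$. The third is the probability that a uniformly random binary relation on $C$ is a strict linear order. Next,
\[
 \frac1{4\beta_j}=\prod_{u=j}^{2j-1}\ \prod_{w\in\{2j,\,2j+1\}}\frac{u(w+1)}{(u+1)w},
 \qquad
 \frac{u(w+1)}{(u+1)w}=1-\frac1{u+1}\cdot\frac{w-u}{w}.
\]
Here $u$ and $w$ are sizes of initial segments of two copies of $C$ followed by one extra point, so all factors are coins. To draw an element, mark the $i$th element of $C$ with probability $1/i$, and take the last marked one.
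\end{proof}

\subsection{An Order with Prescribed Probability}

\begin{lemma}
\label{lem:first}
For every index set $D$ and every $\lambda\in(0,1)$ there is a procedure that, for every $n$, succeeds with probability exactly $\lambda$. Given success, it yields a uniformly random linear order on $D$.
\end{lemma}

\begin{proof}
After enlarging $D$ we may assume $N=|D|\geq2$. If each element of $D$ is marked with probability $1/(N+1)$, the marked set equals a given $k$-element set with probability $\beta_NN^{-k}$. A \emph{trial} consists of the following steps.
\begin{enumerate}
\item Mark three sets independently. Abort unless the first two are distinct singletons $\{x\},\{y\}$. Call the third set $K$, and let $k=|K|$.
\item Draw a uniformly random binary relation on $K$. Abort unless it is a strict linear order.
\item Give each element of $D$ a \emph{short string} of $2k^2$ fair bits, except that $y$ copies the short string of $x$. Extend each by $4k+2$ fresh fair bits to a \emph{long string} of $2(k+1)^2$ bits. The positions are indexed by copies of $K^2$, $K$ and $K^0$, so they are definably ordered.
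\item If $k=N$, order $D$ by step 2. Otherwise abort unless the long strings are distinct, and order $D$ lexicographically by them.
\item Let $c\geq 2$ be the number of ordered pairs of distinct elements with equal short strings. Succeed with probability
\[
 \frac1c\cdot\frac1{(4\beta_N)^3}\cdot\frac{N^k\,2^{-k^2}}{N(N-1)\cdots(N-k+1)}.
\]
\end{enumerate}
The first two factors in step 5 are coins, since $D$ is now ordered. So is the third, which equals
\[
 k!\,2^{-k^2}\prod_{i=0}^{k-1}\frac{N}{(i+1)(N-i)}
 =k!\,2^{-k^2}\prod_{i=0}^{k-1}\Bigl(1-\frac{i}{i+1}\cdot\frac{N-i-1}{N-i}\Bigr),
\]
where $i$ runs through the sizes of the proper initial segments of $K$.

Given values of $x,y,k$ pass steps 1 and 2 with probability $\beta_N^3N^{-2-k}\binom Nk k!\,2^{-k^2}$. Multiplying by the last two factors of step 5 leaves $2^{-2k^2}/(64N^2)$. Now give the elements of $D$ independent infinite sequences of fair bits. For $k\leq N$, let $A_k$ be the event that two of them share their first $2k^2$ bits, and let $A_{N+1}=\emptyset$. Step 3 samples prefixes of these sequences conditioned on a tie between the short strings of $x$ and $y$. That tie has probability $2^{-2k^2}$. When we sum over $(x,y)$, each configuration with a tie is counted $c$ times with weight $1/c$. The trial therefore succeeds with probability
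\[
 \frac1{64N^2}\sum_{k=0}^N\Pr(A_k\setminus A_{k+1})=\frac{\Pr(A_0)}{64N^2}=\frac1{64N^2}.
\]
The law of a trial is invariant under all permutations of $D$, so the order it yields is uniform.

Run $j=64N^2$ independent trials, and keep each successful one with probability $j/(j+1)$. Exactly one is kept with probability $\beta_j$. In that event, use its order to flip the coin $1/(4\beta_j)$. The overall success probability is exactly $1/4$. A constant number of repetitions raises it to a constant above $\lambda$, and a constant coin lowers it to $\lambda$.
\end{proof}

\subsection{An Order with Reproducible Error}

\begin{lemma}
\label{lem:second}
Let $D\neq\emptyset$ and $E$ be index sets. There are an $n_0$ and a procedure with failure probability $\varepsilon_n$ that, given success, yields a uniformly random linear order on $D$, and that has the following property. If a linear order on $[n]$ is given and $n\geq n_0$, then $2^{|E|}\varepsilon_n$ is a coin.
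\end{lemma}

\begin{proof}
Let $Z$ be the disjoint union of $E$ and two copies of $D$. We call its members \emph{runs}. Put
\[
 N=|Z|,\qquad J=N^2(n+1),\qquad M=64J,\qquad \theta=1/8.
\]
Let $g_k=2^{-k^2}$, let $h_k=(1-g_k)^M$ for $k<n$, and let $h_n=1$.

\emph{The procedure.}
Each run $z$ applies Lemma~\ref{lem:first} to $[n]$ with $\lambda=1-\theta$. If this succeeds, $z$ is \emph{active} and has its own order $<_z$. It also draws a uniformly random binary relation $R_z$ on the domain. The \emph{key} of $z$ is the subset of $[n]^2$ obtained by reading $R_z$ in the ranks of $<_z$. Let $\ell(z,z')$ be the largest $k\leq n$ such that the keys of $z$ and $z'$ agree on $[k]^2$.

For each ordered pair $z\neq z'$ of active runs and all elements $u,u'$, draw $M$ uniformly random relations between $\{v:v<_zu\}$ and $\{v:v<_{z'}u'\}$. Say that $z$ \emph{sees} $z'$ if one of these relations is an order isomorphism that carries $R_z$ to $R_{z'}$ on these segments, while its extension by $u\mapsto u'$ does not. Otherwise $z$ \emph{misses} $z'$. Seeing is possible only if both segments have size $k=\ell(z,z')<n$, and then each attempt succeeds with probability $g_k$. Given the keys, the misses are thus independent, with probabilities $h_{\ell(z,z')}$.

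An active run is \emph{good} if it sees all other active runs, and \emph{bad} otherwise. Order the keys lexicographically, listing the positions in $[n]^2$ by their larger coordinate and breaking ties lexicographically. If $z$ sees $z'$, the extended isomorphism locates the first difference between their keys. So the good runs are definably ordered by their keys. Finally, give each element of $D$ three fair bits for each good run. Succeed if the resulting strings are distinct, and order $D$ lexicographically. The strings are i.i.d., so this order is uniform.

\emph{The failure probability.}
From now on an order on $[n]$ is given. We identify $k\in\{0,\ldots,n\}$ with an initial segment, so that $g_k$ and $h_k$ are coins. For convenience, give the inactive runs keys and misses too, with the same distribution; they play no role in the definition of good and bad. An \emph{outcome} $\xi$ lists all activity bits, keys and misses. Then $\varepsilon_n=\sum_\xi\Pr(\xi)\phi(\xi)$, where $\phi(\xi)$ is the conditional probability that two final strings coincide. If $\xi$ has $m$ good runs, then
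\begin{equation}
\label{eq:phi}
 \phi(\xi)\sqsubseteq|D|^2\theta^m.
\end{equation}
To realize the coin, draw $(x,y)$ uniformly from $D^2$, and sample the strings with that of $y$ copied from $x$. Return \emph{true} if $(x,y)$ is the first pair with $x<y$ and equal strings.

For all large $n$ we also have
\begin{equation}
\label{eq:gh}
 Jg_kh_k\sqsubseteq\theta^2\qquad(0\leq k\leq n).
\end{equation}
This says that $Mg_kh_k$ is a coin. For $k<n$ it is Lemma~\ref{lem:coins}. For $k=n$, note that $M$ is the size of an index set. For some fixed $d$ and all large $n$, this set embeds definably into $[n]^d$, with the first few elements serving as tags for its components. Then $M2^{-n^2}=(M/n^d)(n2^{-n})^d\,2^{-n(n-d)}$ is a product of coins.

\emph{Labels.}
We next describe each outcome in a form that can be sampled in a bounded number of steps. For a bad run $z$, let $f(z)$ be the first active run that it misses. Put $k(z)=\ell(z,f(z))$, and define the \emph{ball}
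\[
 U(z)=\{z'\in Z:\ell(z,z')\geq k(z)\}.
\]
It contains $z$ and $f(z)$. Any two balls are nested or disjoint, so the inclusion-minimal balls are pairwise disjoint. For each minimal ball $U$, call the first bad $z$ with $U(z)=U$ its \emph{owner}, and $f(z)$ its \emph{anchor}. A minimal ball contains exactly one anchor, so no owner is an anchor. Let $W$ be the set of bad runs that are not anchors. Sending each anchor to the owner of its minimal ball is a definable injection into $W$. Every ball contains an anchor; for $z\in W$, let $p(z)$ be the first anchor in $U(z)$.

The \emph{label} of a run $z$ is \emph{off} if $z$ is inactive, the triple $(p(z),f(z),k(z))$ if $z\in W$, and \emph{free} otherwise. Labels are first-order definable from $\xi$ and the order. Anchors are free.

\emph{Sampling from labels.}
Consider the following auxiliary procedure. Each run independently picks the label \emph{off} with probability $1/3$, \emph{free} with probability $1/3$, and each of the $J$ triples in $Z\times Z\times\{0,\ldots,n\}$ with probability $1/(3J)$. Abort if some $z$ picks $(p,f,k)$ where $f=z$ or $p$ is not free. Declare the runs labeled \emph{off} inactive and the others active. Draw the keys uniformly, except that a run with label $(p,f,k)$ copies the key of $p$ on $[k]^2$. Draw the misses with their probabilities $h_\ell$, except that such a run is made to miss $f$. Abort unless the chosen labels are the labels of the resulting outcome.

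Let $\mu(\xi)$ be the probability that this procedure returns $\xi$, and let $i$ be the number of inactive runs in $\xi$. Only one choice of labels can produce $\xi$, and it has probability $3^{-N}J^{-|W|}$. For each $z\in W$, copying removes a factor $g_{k(z)}$ and the forced miss removes a factor $h_{k(z)}$. Hence
\[
 \Pr(\xi)=\mu(\xi)\,3^N\theta^i(1-\theta)^{N-i}\prod_{z\in W}Jg_{k(z)}h_{k(z)}.
\]
With (\ref{eq:phi}) and (\ref{eq:gh}), this gives
\[
 \Pr(\xi)\phi(\xi)\sqsubseteq\mu(\xi)\,|D|^2\,3^N\theta^{\,i+m+2|W|}.
\]
If there are $b$ bad anchors, then $N=i+m+|W|+b$, so the power of $\theta$ is $\theta^N\theta^{|W|-b}$. Removing from $W$ the owners that correspond to bad anchors leaves a definable set of size $|W|-b$. Thus $\theta^{|W|-b}$ is a coin. Summing over $\xi$ amounts to taking an expectation over the auxiliary procedure, so $\varepsilon_n\sqsubseteq|D|^2(3/8)^N$. Since $N=|E|+2|D|$,
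\[
 2^{|E|}\varepsilon_n\sqsubseteq\bigl(|D|\,2^{-|D|}\bigr)^2(3/4)^N,
\]
and the right side is a coin by Lemma~\ref{lem:coins}.
\end{proof}

\subsection{Cancelling the Error}

\begin{proposition}
\label{prop:cancel}
Suppose that a procedure samples the RRSM $Q$ when given a uniformly random order on an index set $D\neq\emptyset$. Let $\omega_n^\circ$ be invariant worlds whose value on each layer does not depend on $n$. Suppose that, given an additional order on $[n]$, there is a first-order condition on the sampler's input and outcome that forces the output $\omega_n^\circ$ and has probability $q_n$, where $2^{-|E|}/q_n$ is a coin for some index set $E$. Then an RBN using only $\mean$ represents $Q$.
\end{proposition}

\begin{proof}
Take $\varepsilon_n$ and $n_0$ from Lemma~\ref{lem:second}, and let $n\geq n_0$. Given an order on $[n]$, the ratio $\varepsilon_n/q_n$ is a product of two coins. Apply Lemma~\ref{lem:first} with $\lambda=1/2$ to the disjoint union of $[n]$ and two copies of $D$.

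If this fails, apply Lemma~\ref{lem:second}. Output a sample of $\Qn$ if that succeeds, and $\omega_n^\circ$ otherwise. In this branch the output has distribution
\[
 (1-\varepsilon_n)\Qn+\varepsilon_n\delta_{\omega_n^\circ}.
\]
If it succeeds, we have an order on $[n]$ and two uniform orders on $D$, all independent. Draw two samples of $\Qn$. Output the second if the first satisfies the given condition and the coin $\varepsilon_n/q_n$ comes up \emph{true}. Otherwise output the first. In this branch the output has distribution
\[
 (1+\varepsilon_n)\Qn-\varepsilon_n\delta_{\omega_n^\circ}.
\]
The average of the two branches is $\Qn$.

The case $n<n_0$ can be recognized by a first-order sentence. Since $q_n\geq2^{-|E|}$, condition (\ref{eq:mass}) holds, and for these sizes we use the RBN of Theorem~\ref{thm:latent}. On worlds of bounded size, each of its formulas is a finite first-order case distinction between constants, and so needs only $\mean$.
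\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:latent}. Assume (iii). Let $D$ be the index set of ground attributes, which we may take to be nonempty. Given a uniform order on $D$, the formulas of the model form a procedure that samples $Q$. We construct the condition required in Proposition~\ref{prop:cancel}.

A \emph{configuration} consists of an order on $D$ and values for all atoms, including the latent ones. It has positive probability exactly when the value of each atom has positive conditional probability. The latter depends only on the configuration on that atom's support. Let $d\geq1$ bound the arities of all relations and attributes. By (iii), there are arbitrarily large configurations of positive probability whose observed world is invariant. By Ramsey's theorem, one of them has a set $H$ of $3d$ elements with the following property: for each $l\leq2d$, all increasing $l$-tuples from $H$ induce the same configuration.

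On any ordered domain $[n]$, define $\gamma_n$ by giving each increasing tuple of length at most $2d$ this common configuration. This fixes all atoms and all comparisons between ground attributes, consistently and by quantifier-free formulas in the order. Any $3d$ or fewer elements of $\gamma_n$ look like a subset of $H$. Hence the comparisons are transitive, $\gamma_n$ has positive probability, and its observed world $\omega_n^\circ$ has the same constant value on each layer as the world on $H$.

Our condition is that the sampler's configuration equals $\gamma_n$. Its probability is $q_n=(|D|!)^{-1}\prod_\alpha\pi_\alpha$, where $\pi_\alpha$ is the conditional probability of the value of $\alpha$ in $\gamma_n$. The $\pi_\alpha$ are definable choices from finitely many positive constants. Choose an integer $t$ with $2^{-t}\leq\pi_\alpha$ for all $\alpha$, and let $E$ consist of $D^2$ and $t$ copies of the set of atoms. Then
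\[
 2^{-|E|}/q_n=|D|!\,2^{-|D|^2}\prod_\alpha\bigl(2^{-t}/\pi_\alpha\bigr)
\]
is a coin by Lemma~\ref{lem:coins}, and Proposition~\ref{prop:cancel} gives (i).
\end{proof}

\subsection{Examples}

\begin{example}
The P\'olya urn is the comparison model $\mathit{red}(X)\leftarrow[u(X)<v]$ with nullary $v$. The all-red world has probability $1/(n+1)$, so an RBN with averages represents the urn exactly. By Example~\ref{ex:polya}, the averages cannot be eliminated.

Likewise, the graphon $(x,y)\mapsto xy$ is the comparison model
\[
 \edge(X,Y)\leftarrow[\,X\neq Y\wedge w(X,Y)<u(X)\wedge w(Y,X)<u(Y)\,].
\]
By Corollary~\ref{cor:graphs} and Theorem~\ref{thm:average}, averages suffice for this and every other comparison model of undirected graphs, such as random interval graphs.
\end{example}

\begin{example}
Consider the infinite relational model \citep{k06} with concentration parameter $1$ and uniform priors on the edge probabilities. Take attributes $u(X)$, $v(X,Y)$ and $w(X,Y)$. Order the elements by $u$, mark the $i$th with probability $1/i$, and let $\rho(x)$ be the last marked element that is not after $x$. By the Feller coupling \citep{abt03}, the sizes of the classes of $\rho$ are distributed as the cycle lengths of a uniform permutation. The partition is exchangeable, so it is the Chinese restaurant partition. Let $\edge(x,y)$ hold if $w(x,y)<v(\rho(x),\rho(y))$.

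This procedure samples the model from a uniform order on the set $D$ of ground attributes. Any fixed lexicographic order on $D$ that puts all instances of $v$ below all instances of $w$ forces the empty graph, and has probability $1/|D|!$. Proposition~\ref{prop:cancel} applies with $E=D^2$, so an RBN with averages represents the model exactly.
\end{example}

\section{Conclusion}

Without latent relations, the fragment of \citet{js18} contains every projective RBN up to equivalence, whatever combination functions are used. With latent relations, the only obstacle to representing a model is too little probability on invariant worlds. For comparison models, the average overcomes everything but this obstacle. Our constructions establish expressivity; they use latent relations of high arity and are not meant for practical inference.

Three questions remain open. (1) Is the size $2a$ in Theorem~\ref{thm:observed} optimal for $a\geq3$? (2) Can unguarded means together with noisy-or represent a projective model that no RBN without combination functions represents? (3) Which projective models, beyond those covered by Proposition~\ref{prop:cancel}, can be represented with averages alone?

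\end{document}
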